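\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CK}{\mathcal{C}_K}

\begin{document}

\noindent{\Large\bf When Do Residual Correlations Identify a GARCH Model? A Sharp Local Threshold for Mixed Portmanteau Tests}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{\centering\small Highlights}
\begin{itemize}
\item A wrong linear mean, or a wrong ARCH-type variance, can leave the standardized residuals, or their squares, exactly uncorrelated at every lag.
\item Near a GARCH model, under the stated symmetry, moment and nonsingularity conditions, this happens if and only if a ratio of three volatility moments exceeds two.
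\item Gaussian GARCH(1,1) models with high persistence lie above the threshold.
\item The hidden error is small one step ahead, but not in the long run.
\end{itemize}

\begin{abstract}
Portmanteau checks of ARMA--GARCH models presume that a wrong mean or variance leaves some correlation in the standardized residuals or their squares. We show that this can fail when infinite orders are allowed, even if all lags are used. Let $h_t$ be the conditional variance of a GARCH process with symmetric innovations and a finite moment of order above $2i$. Put $\kappa_i=\E h_t^{i}\,\E h_t^{-i/2}/\E h_t^{i/2}$ for $i=1,2$. If $\kappa_1>2$, there are nontrivial invertible moving averages of this process for which a pure GARCH model, at its limiting quasi-likelihood fit, has exactly white standardized residuals. If $\kappa_2>2$ and a certain determinant is nonzero, there are wrong ARCH($\infty$) models for which all autocorrelations and cross-correlations of the residuals and their squares vanish. These variance models are given, not estimated. For Gaussian GARCH(1,1) processes, the variance result applies whenever the kurtosis is finite and at least six, apart from isolated values of the ARCH coefficient. The threshold is locally sharp: for $\kappa_i\le2$, under the same conditions, no such model lies near the true one in any uniformly stable and invertible class.
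\end{abstract}

\noindent{\it Keywords:} All-pass filter; ARMA and GARCH models; Identification; Mean reversion; Mixed portmanteau tests; Standardized residuals.

\section{Introduction}

The tests of \citet{BP} and \citet{LB} rest on a uniqueness property of linear models. If a causal and invertible filter turns white noise into white noise, then the filter is trivial. A wrong autoregressive moving average (ARMA) model must therefore leave a residual autocorrelation at some lag.

The same procedure is used for generalized autoregressive conditional heteroscedasticity (GARCH) models, after each residual has been divided by its fitted volatility. \citet{LM} adapted the squared-residual test of \citet{ML} to this setting. \citet{WL} and \citet{Zhu} combined the autocorrelations of residuals and squared residuals, and \citet{PV} studied cross-correlations between different powers. \citet{Mahdi} joined these components in omnibus mixed statistics. That article treats correct specification of the mean and variance as equivalent to the vanishing of these correlations.

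The null distributions of such statistics are well understood. Much less is known about the equivalence. The generalized covariance methods of \citet{GJ} and \citet{JN} take identification by zero correlations as an assumption. Richer pairwise tests were developed by \citet{Esc}, \citet{WD} and \citet{TJS}, and it is known that such tests can miss dependence that involves several lags jointly. This does not settle the case for which portmanteau tests were designed, namely an error in the coefficients of a linear mean or an ARCH-type variance. There one has one correlation for each unknown coefficient. To our knowledge, neither a proof of uniqueness nor a counterexample has been given in that case.

In this article, we show that uniqueness fails, and we determine when it fails near a GARCH model. Division by the volatility amplifies a slowly decaying specification error by a factor $\kappa\ge1$. If $\kappa>2$, an invertible filter can be amplified into a noninvertible all-pass filter, which has a flat spectrum. A fixed point argument makes this approximate cancellation exact at all lags.

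All-pass filters are a familiar source of white residuals in noninvertible and noncausal models \citep{BDT}. The models constructed here are causal and invertible. For the mean, they are close to the nearly cancelling ARMA(1,1) model of mean reversion in stock prices. \citet{Summers} and \citet{PS} observed that the autocorrelations of that model are small, whereas the residual autocorrelations below are zero. For the variance, they are close to the two-component models of \citet{DG} and \citet{EL}.

Our results assume symmetric innovations and a moment condition, and one of the two models being compared has infinite order. The result for the mean includes quasi-likelihood estimation and concerns the residual autocorrelations. The result for the variance covers all the mixed correlations, but it concerns a given model and needs a nonsingularity condition.

Section~\ref{sec:model} sets out the models. Section~\ref{sec:main} states the results, and Section~\ref{sec:app} applies them to GARCH(1,1) processes. Section~\ref{sec:end} concludes. The main proofs are in the Appendix.

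\section{The time series models and their assumptions}\label{sec:model}

Let $\{\varepsilon_t\}$ be the causal stationary GARCH process
\begin{equation}\label{garch}
\varepsilon_t=\xi_t\sqrt{h_t},\qquad
h_t=\omega+\sum_{j=1}^p\alpha_j\varepsilon_{t-j}^2+\sum_{j=1}^q\beta_jh_{t-j}
=a_0+\sum_{j\ge1}a_j\varepsilon_{t-j}^2 .
\end{equation}
Here $p,q\ge1$, all coordinates of $\theta_0=(\omega,\alpha_1,\dots,\beta_q)$ are positive, and the polynomials $\sum\alpha_j\zeta^j$ and $1-\sum\beta_j\zeta^j$ are coprime. The $\xi_t$ are independent and identically distributed, symmetric, of variance one, and $\xi_t^2$ is not constant. Write $\F_t=\sigma(\xi_l:l\le t)$.

The index $i=1$ refers to the mean and $i=2$ to the variance. In case $i$ we assume
\begin{equation}\label{moment}
\E|\varepsilon_t|^{2i+\epsilon}<\infty\quad\text{for some }\epsilon>0 .
\end{equation}
The $a_j$ are then positive and decay geometrically, and $a(\zeta)=\sum_{j\ge1}a_j\zeta^j$ satisfies $a(1)<1$. Put
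\[
u_t=\xi_t^i-\E\xi_t^i,\qquad s_t=h_t^{i/2},\qquad \nu_t=s_tu_t,
\]
and define
\begin{equation}\label{kappa}
\kappa=\kappa_i=\frac{\E s_0^2\;\E s_0^{-1}}{\E s_0}\ge1,\qquad
\tau=\frac{(\E s_0)^2}{\E s_0^2}.
\end{equation}
A specification error is described by a real summable sequence $c=(c_j)_{j\ge1}$, through
\[
m_t=\sum_{j\ge1}c_j\nu_{t-j},\qquad c(\zeta)=\sum_{j\ge1}c_j\zeta^j .
\]
We use $\|\cdot\|_r$ for the $\ell^r$ norm of a sequence of coefficients and for the $L^r$ norm of a random variable.

\paragraph{Case 1: a wrong mean.}
The data are the moving average $z_t=\varepsilon_t+m_t$. A zero-mean GARCH$(p,q)$ model is fitted by Gaussian quasi-likelihood. The parameter set $\Theta$ is compact, has $\theta_0$ in its interior, and consists of positive vectors with $\sum\beta_j<1$. Let $g_t(\theta)$ be the GARCH variance computed from $z_{t-1},z_{t-2},\dots$. For small $\|c\|_2$, the estimator converges almost surely to the unique minimizer $\theta(c)$ of
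\[
L(\theta,c)=\E\{\log g_0(\theta)+z_0^2/g_0(\theta)\};
\]
see Lemma~\ref{lem:qml}. We put $g_t=g_t(\theta(c))$.

\paragraph{Case 2: a wrong variance.}
The data are $z_t=\varepsilon_t$. The model under examination has variance
\[
g_t=b_0+\sum_{j\ge1}b_jz_{t-j}^2,\qquad b_0>0,\quad b_j\ge0,\quad \sum b_j<\infty .
\]
Multiplying $g_t$ by a constant changes no correlation, so we normalize $\E g_t=\E h_t$. Then $\sum_{j\ge1}b_j<1$. Moreover $g_t=h_t-m_t$, where $c$ is determined by
\begin{equation}\label{bc}
1-\sum_{j\ge1}b_j\zeta^j=\{1-a(\zeta)\}\{1+c(\zeta)\},\qquad b_0=a_0\{1+c(1)\}.
\end{equation}

\medskip
In both cases, the model is correct exactly when $c=0$. The standardized residuals and their mixed correlations are
\[
e_t=z_t/\sqrt{g_t},\qquad \rho_{(j,l)}(k)=\operatorname{Corr}(e_t^j,e_{t-k}^l),\quad k\ge1 .
\]
We call $c$ \emph{invisible} if $c\ne0$ and $\rho_{(i,i)}(k)=0$ for every $k\ge1$.

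For $K>1$, let $\CK$ be the class of errors such that
\[
\|c\|_1\le K,\qquad |1+c(\zeta)|\ge1/K\quad\text{for }|\zeta|\le1 .
\]
In case 2 we also require that \eqref{bc} gives nonnegative coefficients and that $g_t\ge h_t/K$. Distance from the true model is measured by $\|c\|_2$, which is proportional to the root mean square of the one-step error $m_t$.

Finally, put $v=\E u_0^2\,\E s_0\,\E s_0^{-1}$ and define the matrix
\begin{equation}\label{N}
N_{kj}=v^{-1}\E\{u_{-k}\,\nu_{-j}\,(s_0^{-1}-\E s_0^{-1})\},\qquad k,j\ge1 .
\end{equation}
Its entries are absolutely summable (Lemma~\ref{lem:lin}), so the Fredholm determinant $\det(I+N)$ exists. We call the process \emph{regular} if $\det(I+N)\ne0$. This says that no fixed direction of error is invisible to first order.

\section{The main results}\label{sec:main}

The assumptions of Section~\ref{sec:model} hold throughout. The first theorem describes the amplification.

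\begin{theorem}\label{thm:amp}
In either case, uniformly over $c\in\CK$ as $\|c\|_2\to0$,
\[
\sum_{k\ge1}\Big|\rho_{(i,i)}(k)-\tau\Big(\kappa c_k+\kappa^2\sum_{j\ge1}c_jc_{j+k}\Big)\Big|\longrightarrow0 .
\]
Consequently, uniformly in the frequency $\lambda$,
\begin{equation}\label{spec}
1+2\sum_{k\ge1}\rho_{(i,i)}(k)\cos k\lambda=1-\tau+\tau\,|1+\kappa c(e^{\mathrm i\lambda})|^2+o(1).
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:exp}. \end{proof}

Invertibility restricts the filter $1+c$, but the residuals respond to $1+\kappa c$. For $0<\phi<1$, let
\begin{equation}\label{psi}
\psi_\phi(\zeta)=\frac{1-\vartheta\zeta}{1-\phi\zeta},\qquad
\vartheta=\phi+\frac{1-\phi^2}{\kappa\phi}.
\end{equation}
If $1+c=\psi_\phi$, then $1+\kappa c=(1-\zeta/\phi)/(1-\phi\zeta)$, which has constant modulus on the unit circle. For $\phi$ near one, $\psi_\phi$ is invertible exactly when $\kappa>2$.

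\begin{theorem}\label{thm:main}
Consider case 1, or case 2 with a regular process.
\begin{enumerate}
\item[(a)] Suppose $\kappa_i\le2$. For every $K$ there is $\delta_K>0$ such that $\CK$ contains no invisible error with $\|c\|_2<\delta_K$.
\item[(b)] Suppose $\kappa_i>2$. There is $K$ with the following property. For every $\eta>0$ and all $\phi<1$ sufficiently close to one, $\CK$ contains an invisible error $c$ with geometrically decaying coefficients such that
\[
\|1+c-\psi_\phi\|_1\le\eta,\qquad \|c\|_2\le K\sqrt{1-\phi}.
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendices~\ref{app:a} and~\ref{app:b}. \end{proof}

Each error in part (b) is fixed and does not depend on a sample size. Its long-run gain $1+c(1)$ approaches $1-2/\kappa_i$ as $\eta\to0$ and $\phi\to1$. Thus the long-run error persists even though $\|c\|_2$ is small.

\begin{corollary}\label{cor:test}
Let $c$ be given by Theorem~\ref{thm:main}(b).
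\begin{enumerate}
\item[(a)] In case 1, each sample autocorrelation of the quasi-likelihood residuals tends to zero almost surely.
\item[(b)] In case 2, $\rho_{(j,l)}(k)=0$ for all $j,l\in\{1,2\}$ and all $k\ge1$. If $\widehat R$ is any fixed finite vector of the corresponding sample correlations from $n$ observations, then $\sqrt n\widehat R$ has a centered normal limit. Hence a test that compares $n\widehat R^\top\widehat\Omega^{-1}\widehat R$ with a fixed positive critical value is inconsistent, whenever $\widehat\Omega$ converges in probability to a positive definite matrix.
\end{enumerate}
\end{corollary}
\begin{proof} See Appendix~\ref{app:rest}. \end{proof}

\begin{proposition}\label{prop:reg}
In case 1, every process is regular. In case 2, consider Gaussian GARCH(1,1) processes with fixed $\omega>0$ and $\beta\in(0,1)$. The values of $\alpha$ at which regularity fails have no accumulation point in the interval $J=\{\alpha>0:(\alpha+\beta)^2+2\alpha^2<1\}$.
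\end{proposition}
\begin{proof} See Lemma~\ref{lem:lin} and Appendix~\ref{app:rest}. \end{proof}

\begin{remark}\label{rem:fix}
The failure comes from dividing the two factors of a correlation by different volatilities. It disappears if both are divided by the current one, as in score tests \citep[see][]{LT}. Indeed, suppose that
\[
\E\big\{(e_t^i-\E\xi_t^i)\,(z_{t-k}^i-\E z_0^i)\,g_t^{-i/2}\big\}=0\qquad\text{for all }k\ge1 .
\]
The first factor has conditional mean $m_tg_t^{-i/2}$. By invertibility, $m_t$ lies in the closed linear span of the $z_{t-k}^i-\E z_0^i$. Hence $\E(m_t^2g_t^{-i})=0$ and $c=0$, whatever the value of $\kappa_i$.
\end{remark}

\section{Applications to GARCH(1,1) processes}\label{sec:app}

In this section $\xi_t$ is standard normal, $A=\alpha\xi_0^2+\beta$ and $d=1-\alpha-\beta$. Condition \eqref{moment} holds when $\E A^i<1$.

\subsection{Testing the mean}

Let $d>0$. Taking expectations in $\sqrt{h_1}\le\sqrt{Ah_0}+\omega/(2\sqrt{\beta h_0})$ and using $\E h_0=\omega/d$, we obtain
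\[
\kappa_1\ge\frac{2\sqrt\beta\,(1-\E\sqrt A)}{d}
=\sqrt\beta\,\Big\{1+\frac{\E(1-\sqrt A)^2}{d}\Big\}.
\]
Put $X=A-1$. Then $(1-\sqr{}A)^2$ in the last display is at least $X^2/(4+2X)$. Also $\E X^2\ge2\alpha^2$ and $\E X^3\le8\alpha^3\le4\alpha\E X^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{k1}
\kappa_1\ge\sqrt\beta\,\Big\{1+\frac{\alpha^2}{(2+4\alpha)(1-\alpha-\beta)}\Big\}.
\end{equation}
Thus, for each $\beta$, the threshold is exceeded when $\alpha+\beta$ is close enough to one. For example, $\alpha=0.1$ and $\beta=0.897$ give $\kappa_1>2.26$.

For the series in Theorem~\ref{thm:main}(b), the variance ratio
\[
\lim_{n\to\infty}\frac{\operatorname{Var}(z_1+\cdots+z_n)}{n\operatorname{Var}z_1}
=\frac{\{1+c(1)\}^2}{1+\|c\|_2^2}
\]
is arbitrarily close to $(1-2/\kappa_1)^2$. The fitted model has serially uncorrelated returns, and its standardized residuals are exactly white.

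The effect is already present at finite order. Let $z_t$ be ARMA(1,1)--GARCH(1,1), with $c_k=-(1-x)(1-\phi)\phi^{k-1}$ for a fixed $x\in(0,1)$. All autocorrelations of $z_t$ are negative. By Theorem~\ref{thm:amp}, as $\phi\to1$,
\[
\sum_{k\ge1}\big|\rho_{(1,1)}(k)-\tau\kappa_1\{1-\kappa_1(1-x)/2\}c_k\big|\longrightarrow0 .
\]
The residual correlogram disappears in the limit when $x=1-2/\kappa_1$. Under stronger mean reversion, $x<1-2/\kappa_1$, its sum becomes positive.

\subsection{Testing the variance}

By Jensen's inequality, $\kappa_2>\E h_0^2/(\E h_0)^2$, which is one third of the kurtosis of $\varepsilon_t$. So $\kappa_2>2$ whenever the kurtosis is finite and at least six, that is,
\[
2\alpha^2<1-(\alpha+\beta)^2\le4\alpha^2 .
\]
For each $\beta$, these inequalities define a nonempty interval of values of $\alpha$. By Proposition~\ref{prop:reg}, Theorem~\ref{thm:main}(b) applies throughout this interval, except possibly at isolated points.

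Each such process therefore has a second, incorrect, ARCH($\infty$) model whose mixed correlations all vanish. By \eqref{bc} and \eqref{psi}, that model is close to a GARCH(2,2) model with a spurious long-run component. It overstates the cumulative response of $z_t^2$ to a shock by a factor close to $\kappa_2/(\kappa_2-2)$. It is also a second exact zero of every population criterion formed as a quadratic form in the mixed correlations.

\section{Conclusions}\label{sec:end}

The uniqueness property behind the ARMA portmanteau test does not survive standardization by a GARCH volatility. Under the assumptions of Theorem~\ref{thm:main}, it holds locally when $\kappa_i\le2$ and fails when $\kappa_i>2$. Above the threshold, adding lags cannot restore identification, but changing the standardization as in Remark~\ref{rem:fix} does.

Three questions remain open. First, below the threshold we have excluded only nearby invisible errors. Second, we have no exact example in which both models have finite order. Third, we have no example that combines a quasi-likelihood fit with the vanishing of all four families of correlations: in case 1 we make no claim about $\rho_{(2,2)}$, and in case 2 the model is given.

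\section{Appendix}

Fix $K$ and write $\delta=\|c\|_2$. Choose $r\in(2,4)$ with $ir<2i+\epsilon$, and define $r'>4$ by $1/r+1/r'=1/2$. Constants $C$ may depend on the process, $\Theta$ and $K$. Terms $o(1)$ tend to zero with $\delta$, uniformly over $\CK$ and over all lags. Since $\nu_t$ is a martingale difference, Burkholder's inequality gives
\begin{equation}\label{burk}
\|m_t\|_r\le C\delta .
\end{equation}
We often use H\"older's inequality together with $\|1\wedge|V|\|_{r'}\le\|V\|_r^{r/r'}$.

\subsection{Preliminary results}

We use the coupling of \citet{Wu}. For a function $Y$ of the innovations, let $Y'$ be its value when $\xi_0$ is replaced by an independent copy $\xi_0'$, and put $\Delta Y=Y-Y'$. Then
\[
P_0Y:=\E(Y|\F_0)-\E(Y|\F_{-1})=\E(\Delta Y|\F_0).
\]
By \eqref{garch}, $\E|\Delta h_t|\le\sum_ja_j\E|\Delta\varepsilon_{t-j}^2|$, and $\E|\Delta\varepsilon_t^2|=\E|\Delta h_t|$ for $t\ge1$. Hence $\E|\Delta h_t|$ decays geometrically. Interpolation with \eqref{moment} shows that, for some $\gamma_0<1$ and all $t\ge0$,
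\begin{equation}\label{couple}
\|\Delta s_t\|_r+\|\Delta\nu_t\|_r+\|\Delta s_t^{-1}\|_{r'}\le C\gamma_0^t .
\end{equation}
The same holds if all innovations up to time zero are replaced. In particular,
\begin{equation}\label{forget}
\|\E(s_t^{-1}|\F_0)-\E s_0^{-1}\|_{r'}\le C\gamma_0^t .
\end{equation}

The rate $\gamma_0$ may be increased finitely many times below. After that, we fix $\gamma<1$ with $\gamma^{2r'}>\gamma_0$ and put
\[
\bar c_j=\sum_{l\ge1}\gamma^{|j-l|}|c_l|,\qquad j\in\mathbb Z .
\]
Then
\begin{equation}\label{env}
\bar c_j\le C\delta,\qquad \bar c_{j+l}\le\gamma^{-|l|}\bar c_j,\qquad \|\Delta m_j\|_r\le C\bar c_j .
\end{equation}

\begin{lemma}\label{lem:qml}
In case 1, for small $\delta$, the function $L(\cdot,c)$ has a unique minimizer $\theta(c)$. It is continuous in $c\in\ell^2$, satisfies $\theta(0)=\theta_0$, and is the almost sure limit of the quasi-likelihood estimator.
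\end{lemma}

\begin{proof}
Write $g_t(\theta)=a_0(\theta)+\sum_ja_j(\theta)z_{t-j}^2$. For $j\ge1$, $a_j(\theta)$ is a polynomial of degree at most $j$ with nonnegative coefficients. On $\Theta$ it is at most $C\gamma_0^{2j}$, and its first two derivatives are at most $Cj^2a_j(\theta)$. Since $g_t$ is bounded below, for every $x\in(0,1)$,
\[
\sup_\Theta\frac{|\partial g_t|+|\partial^2g_t|}{g_t}\le C+C\sum_jj^2(\gamma_0^{2j}z_{t-j}^2)^x .
\]
So these ratios have moments of every order, bounded for $\delta\le1$. This device is taken from \citet{FZ}.

By \eqref{burk}, $z_t$ is a continuous function of $c$ with values in $L^r$. Uniform integrability now shows that $c\mapsto L(\cdot,c)$ is continuous together with its first two derivatives, uniformly on $\Theta$. At $c=0$, the unique minimizer is $\theta_0$ and the Hessian there is positive definite \citep{BHK,FZ}. The assertions about $\theta(c)$ follow. The uniform ergodic theorem gives convergence of the estimator; the effect of initial values decays geometrically.
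\end{proof}

\begin{lemma}\label{lem:lin}
For every summable $c$ and every $j\ge1$,
\begin{equation}\label{lin}
\|P_0(m_j/s_j)-c_j\nu_0\,\E s_0^{-1}\|_2\le C\delta\gamma_0^j .
\end{equation}
Moreover, $|N_{kj}|\le C\gamma_0^{\max(j,k)}$ and $\E(u_0m_k/s_k)=v\{c_k+(Nc)_k\}$. In case 1 the process is regular.
\end{lemma}

\begin{proof}
Since $P_0m_j=c_j\nu_0$, the variable in \eqref{lin} is the conditional expectation, given $\F_0$, of
\[
\sum_{t=0}^{j-1}c_{j-t}\,\Delta\nu_t\,(s_j^{-1}-\E s_0^{-1})+m_j'\,\Delta s_j^{-1}.
\]
In the $t$th summand, condition first on $\F_t$ and $\xi_0'$. By \eqref{couple} and \eqref{forget}, its contribution has norm at most $C\delta\gamma_0^t\gamma_0^{j-t}$. The last term has norm at most $C\delta\gamma_0^j$. This proves \eqref{lin}.

Taking $c$ to be the $j$th unit vector in \eqref{lin} gives $|N_{kj}|\le C\gamma_0^k$. If $j>k$, then $vN_{kj}=\E(\nu_0u_{j-k}\Delta s_j^{-1})$. This is at most $C\gamma_0^j$ in modulus, because $\nu_0$ and $u_{j-k}$ are independent. The stated identity follows from $\E(u_{-k}\nu_{-j})=\E u_0^2\,\E s_0\,1_{\{j=k\}}$.

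In case 1, symmetry of the innovations makes $I+N$ diagonal. Its diagonal entries $v^{-1}\E(\xi_{-k}^2s_{-k}/s_0)$ are positive.
\end{proof}

For a regular process, the Fredholm alternative shows that $I+N$ is invertible on $\ell^1$. It is also invertible on the space with norm $\sup_k\gamma_1^{-k}|x_k|$, for every $\gamma_1\in(\gamma_0,1)$, since $N$ is compact there.

\subsection{The expansion of the correlogram}\label{app:exp}

Put $G_t=g_t^{-i/2}$ and $H_t=G_t-s_t^{-1}$. In both cases,
\begin{equation}\label{resid}
e_t^i-\E\xi_t^i=(\nu_t+m_t)G_t,\qquad |H_t|\le C,\qquad \|H_t\|_{r'}=o(1).
\end{equation}
The last assertion holds because $g_t-h_t\to0$ in probability as $\delta\to0$.

\begin{lemma}\label{lem:rem}
For $c\in\CK$ and $j\ge1$,
\begin{align}
\|\Delta(m_jH_j)\|_2&\le o(1)\bar c_j+C\delta\gamma_0^j,\label{rem1}\\
|\E(u_0m_jH_j)|&\le o(1)\bar c_j+\delta_*\gamma_0^j,\label{rem2}
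\end{align}
where $\delta_*=o(\delta)$ in case 1 and $\delta_*=C\delta^2$ in case 2.
\end{lemma}

\begin{proof}
Note that $\E(u_0m_jH_j)=\E\{u_0\Delta(m_jH_j)\}$.

\emph{Case 1.} Write $\Delta(m_jH_j)=H_j'\Delta m_j+m_j\Delta H_j$. The first term has norm $o(1)\bar c_j$. By the triangle inequality in weighted $\ell^2$,
\[
|\Delta\sqrt{g_j}|\le C\sum_{l\ge1}\gamma_0^l\big(|\Delta\varepsilon_{j-l}|+|\Delta m_{j-l}|\big).
\]
It follows from this and \eqref{env} that
\[
|\Delta H_j|\le C(1\wedge S_j)+C(1\wedge\bar c_jZ),\qquad
Z=\sum_{t\ge0}\gamma^{-t}|\Delta\varepsilon_t|,
\]
where $S_j\ge0$ and $\|S_j\|_r\le C\gamma_0^j$. The term with $S_j$ contributes at most $C\delta\gamma_0^j$.

For the other term, let $Z_n=\E(Z\mid\xi_0',\xi_{-n},\dots,\xi_n)$, $Z_{-1}=0$ and $V_n=|Z_n-Z_{n-1}|$. By the two forms of \eqref{couple}, $\|V_n\|_r\le C\gamma_0^{n/2}$, and $Z\le\sum_nV_n$. Let $m_j^{(n)}$ be obtained from $m_j$ by replacing $\xi_{-n},\dots,\xi_n$ with fresh copies. It is independent of $V_n$. Replacing one variable at a time and using \eqref{env} gives
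\[
\|m_j-m_j^{(n)}\|_r\le C(2n+1)\gamma^{-n}\bar c_j .
\]
Therefore
\begin{align*}
\|m_j(1\wedge\bar c_jZ)\|_2
&\le\sum_{n\ge0}\Big\{\|m_j^{(n)}\|_2\,\bar c_j\|V_n\|_2
+\|m_j-m_j^{(n)}\|_r\,(\bar c_j\|V_n\|_r)^{r/r'}\Big\}\\
&\le C(\delta+\delta^{r/r'})\,\bar c_j .
\end{align*}
This proves \eqref{rem1}. We also have $|\E(u_0m_jH_j)|\le C\|m_j\|_r\|H_j\|_{r'}=o(\delta)$. The smaller of this bound and the one given by \eqref{rem1} yields \eqref{rem2}, after replacing $\gamma_0$ by $\sqrt{\gamma_0}$.

\emph{Case 2.} Here $m_jH_j=F(m_j,h_j)$, where $F(m,h)=m^2/\{h(h-m)\}$. Put $Q(m)=|m|\wedge m^2$. On the convex domain $h\ge a_0$, $h-m\ge h/K$, direct differentiation gives
\[
|\partial_mF|\le C(1\wedge|m|),\qquad |F|+|\partial_hF|\le CQ(m).
\]
Join two points of the domain by changing $m$ at the larger of the two values of $h$, and then changing $h$. Since $|Q'(m)|\le2(1\wedge|m|)$, we obtain
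\[
|\Delta(m_jH_j)|\le C|\Delta m_j|\,\{1\wedge(|m_j|+|m_j'|)\}+CQ(m_j')\,(1\wedge|\Delta h_j|).
\]
The first term has $L^2$ norm $o(1)\bar c_j$, and the second has norm at most $C\delta\gamma_0^j$. This is \eqref{rem1}. Since $u_0$ and $m_j'$ are independent,
\[
\E\{|u_0|\,(m_j')^2\,(1\wedge|\Delta h_j|)\}
\le\|u_0\|_{r/2}\,\|m_j\|_r^2\,\|1\wedge|\Delta h_j|\|_{r'/2}\le C\delta^2\gamma_0^j .
\]
This gives \eqref{rem2}.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $\Gamma_k=\operatorname{Cov}(e_k^i,e_0^i)$. For $c\in\CK$ and $k\ge1$,
\begin{equation}\label{exp}
\Gamma_k/v=c_k+(Nc)_k+\kappa\sum_{j\ge1}c_jc_{j+k}+R_k,
\end{equation}
where, with $\delta_*$ of the same order as in Lemma~\ref{lem:rem},
\begin{equation}\label{R}
|R_k|\le o(1)\Big(\bar c_k+\sum_{j\ge1}\bar c_j\bar c_{j+k}\Big)+\delta_*\gamma_0^k .
\end{equation}
\end{lemma}

\begin{proof}
Let $D_j=P_0e_j^i$. Orthogonality of martingale projections and stationarity give
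\[
\Gamma_k=\sum_{j\ge0}\E(D_jD_{j+k}).
\]
By \eqref{resid}, $D_0=u_0+\nu_0H_0$, and $D_j=P_0(m_jG_j)$ for $j\ge1$. By \eqref{lin} and \eqref{rem1},
\begin{equation}\label{Dj}
\|D_j-c_j\nu_0\,\E s_0^{-1}\|_2\le o(1)\bar c_j+C\delta\gamma_0^j,\qquad j\ge1 .
\end{equation}
Now $\E\nu_0^2\,(\E s_0^{-1})^2=v\kappa$. Hence the terms with $j\ge1$ sum to $v\kappa\sum_jc_jc_{j+k}$, up to an error that, by \eqref{env}, is at most
\[
o(1)\sum_{j\ge1}\bar c_j\bar c_{j+k}+C\delta\bar c_k+C\delta^2\gamma_0^k .
\]
The term with $j=0$ is
\[
\E(u_0m_k/s_k)+\E(u_0m_kH_k)+\E(\nu_0H_0D_k).
\]
Lemma~\ref{lem:lin} evaluates the first summand and \eqref{rem2} bounds the second. For the third, \eqref{Dj} gives $\|D_k\|_2\le C(\bar c_k+\delta\gamma_0^k)$. In case 1, $\|\nu_0H_0\|_2=o(1)$. In case 2, $\nu_0H_0=u_0m_0/g_0$ has norm at most $C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
Since $\delta\le\|c\|_1\le K$, the preceding bounds imply
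\begin{equation}\label{l1}
\|R\|_1=o(1)\|c\|_1,\qquad \|Nc\|_1\le C\delta .
\end{equation}
Also $\Gamma_0\to\E u_0^2$ by \eqref{resid}, and $v/\E u_0^2=\tau\kappa$. Dividing $\Gamma_k$ by $\Gamma_0$ gives the first assertion. Summing the Fourier series gives \eqref{spec}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:a}

Suppose that there is a sequence of invisible errors in $\CK$ with $\delta\to0$. Put $U=1+\kappa c$. On the unit circle, $|U|^2$ has constant term $1+\kappa^2\delta^2$. By \eqref{exp}, its $k$th Fourier coefficient is $-\kappa(Nc+R)_k$ for $k\ge1$. So \eqref{l1} gives
\begin{equation}\label{flat}
\big\||U|^2-1\big\|_1\longrightarrow0,
\end{equation}
where the norm is the sum of the moduli of the Fourier coefficients.

Let $x_0=1-\kappa+1/(2K)$. Since $1\le\kappa\le2$, we have $|x_0|<1$. The function $U-x_0=\kappa(1+c)-1/(2K)$ has no zero in the closed unit disc. By \eqref{flat}, eventually $|U|>|x_0|$ on the circle. Rouch\'e's theorem shows that $U$ has no zero in the disc either.

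By the Wiener--L\'evy theorem, $\log U$ is then an absolutely convergent power series without constant term. It is the positive-frequency part of $\log|U|^2$. Thus \eqref{flat} implies $\|\log U\|_1\to0$, and so $\|c\|_1\to0$. Using \eqref{exp} and \eqref{l1} again,
\[
\|(I+N)c\|_1\le\kappa\|c\|_1^2+\|R\|_1=o(1)\|c\|_1 .
\]
Since $c\ne0$, this contradicts the invertibility of $I+N$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:b}

We write $c$ as the sum of a slowly decaying and a rapidly decaying sequence. The slow sequence is perturbed multiplicatively, in order to keep the ARCH coefficients positive. Let $\ell=1-\phi^2$, fix $\gamma_1\in(\gamma,1)$, and let $\eta\le1/16$ be small. Constants $C$ do not depend on $\eta$ or $\phi$, and $\phi$ is taken close to one after all other choices.

\paragraph{Step 1: the slow sequence.}
For $y\in[-\eta,\eta]^{\mathbb N}$, define
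\[
f_k^*=\ell\phi^{k-2},\qquad
W_k=f_k^*\prod_{l=1}^k(1+\ell y_l)^{-1}\quad(k\ge0),\qquad
f_k=(1+y_k)W_k\quad(k\ge1).
\]
The logarithm of $f_{k+j}/(\phi^jW_k)$ has modulus at most $2\eta(1+\ell j)$, and $\phi^{j/2}\le e^{-\ell j/4}$. Hence, for $k\ge0$ and $j\ge1$,
\begin{equation}\label{slow}
|f_{k+j}-\phi^jW_k|\le C\eta\phi^{j/2}W_k,\qquad
|f_j-f_j^*|\le C\eta\ell\phi^{j/2}.
\end{equation}
The definitions give $W_{k-1}=f_1^*f_k+\phi W_k$. By iteration,
\[
W_k=\sum_{j\ge1}f_j^*f_{j+k}.
\]
At $k=0$ this says that $\sum_{j\ge1}\phi^jf_j=1=\sum_{j\ge1}\phi^jf_j^*$. Combining these identities with \eqref{slow}, we find
\begin{equation}\label{quad}
\sum_{j\ge1}f_jf_{j+k}-W_k
=\sum_{j\ge1}(f_j-f_j^*)(f_{j+k}-\phi^jW_k)=O(\eta^2)W_k .
\end{equation}

\paragraph{Step 2: admissibility.}
Let $\chi=\sqrt\ell$ in case 1. Let $\chi=C_1\ell$ in case 2, with $C_1$ to be chosen in Step 3. In both cases $\chi\le\sqrt\ell$ for $\phi$ near one. The set
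\[
\mathcal S=\{(y,x):|y_k|\le\eta,\ |x_k|\le\chi\gamma_1^k\text{ for all }k\ge1\}
\]
is convex and compact in the product topology. To each of its points we assign
\[
c=-f/\kappa+x .
\]
This defines a continuous map into $\ell^1$. The coefficients of $c$ decay geometrically, and $\delta\le C\sqrt\ell$. Since
\[
1-\sum_{k\ge1}f_k^*\zeta^k=\frac{1-\zeta/\phi}{1-\phi\zeta},
\]
we have $1-f^*/\kappa=\psi_\phi$, and \eqref{slow} gives
\begin{equation}\label{near}
\|1+c-\psi_\phi\|_1\le C(\eta+\sqrt\ell).
\end{equation}
The fraction above has modulus at most $1/\phi$ in the closed disc. There, for small $\eta$ and $\ell$,
\[
|1+c(\zeta)|\ge1-\frac1\kappa-\frac1{\kappa\phi}-C(\eta+\sqrt\ell)\ge\frac12\Big(1-\frac2\kappa\Big)>0 .
\]

In case 2 we must also check the signs of the $b_k$. By \eqref{bc},
\[
b_k=a_k+\frac1\kappa\Big(f_k-\sum_{j=1}^{k-1}a_jf_{k-j}\Big)-\Big(x_k-\sum_{j=1}^{k-1}a_jx_{k-j}\Big).
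\]
For small $\eta$ and $\ell$, the first bracket is at least
\[
W_k\Big\{1-\eta-(1+\eta)\sum_{j\ge1}a_j\Big(\frac{1+\ell\eta}{\phi}\Big)^j\Big\}
\ge\frac{1-a(1)}2\,W_k\ge\frac{1-a(1)}2\,\ell\gamma_1^{k/2}.
\]
The second bracket has modulus at most $CC_1\ell\gamma_1^k$. It is therefore dominated by the term with the first bracket for $k\ge k_0$, where $k_0$ does not depend on $\phi$. For $k<k_0$, it is at most $a_k/2$ once $\ell$ is small. Thus $b_k\ge a_k/2$ for all $k\ge1$, and $b_0\ge a_0(1-2/\kappa)/2$.

In both cases, it follows that $c\in\CK$ for a constant $K$ that does not depend on $\eta$, $C_1$ or $\phi$.

\paragraph{Step 3: the fixed point.}
Define $T=T(y,x)$ by
\begin{equation}\label{T}
\Gamma_k/v=-y_kW_k/\kappa+\{(I+N)x\}_k+T_k .
\end{equation}
We bound $T$ by substituting $c=-f/\kappa+x$ in \eqref{exp}.

By \eqref{quad}, the terms $-f_k/\kappa+\sum_jf_jf_{j+k}/\kappa$ equal $-y_kW_k/\kappa+O(\eta^2)W_k$. The quadratic terms that involve $x$ are at most $C(\chi W_k+\ell\chi\gamma_1^k+\chi^2\gamma_1^k)$. Also $|(Nf)_k|\le C\ell\gamma_1^k$. Finally, $W_{k+1}/W_k\to1$ uniformly as $\phi\to1$, and $W_{k+j}\le CW_k$. So the envelope in \eqref{R} satisfies
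\[
\bar c_k+\sum_{j\ge1}\bar c_j\bar c_{j+k}\le C(W_k+\chi\gamma_1^k).
\]
Altogether, uniformly on $\mathcal S$ as $\phi\to1$,
\begin{equation}\label{Tbound}
|T_k|\le\{C\eta^2+o(1)\}W_k+\{C\ell+\delta_*+o(1)\chi\}\gamma_1^k .
\end{equation}
The constants here do not depend on $C_1$, since only $\chi\le\sqrt\ell$ was used.

Choose $\eta$ so small that $C\eta^2<\eta/(2\kappa)$. Let $T_k^{(1)}$ be the point of the interval $[-\eta W_k/\kappa,\eta W_k/\kappa]$ nearest to $T_k$, and put $T^{(2)}=T-T^{(1)}$. Define
\[
\widetilde y_k=\kappa T_k^{(1)}/W_k,\qquad \widetilde x=-(I+N)^{-1}T^{(2)} .
\]
Then $|\widetilde y_k|\le\eta$. By \eqref{Tbound} and regularity,
\[
|\widetilde x_k|\le C\{\ell+\delta_*+o(1)\chi\}\gamma_1^k .
\]
In case 1, $\delta_*=o(\sqrt\ell)$. In case 2, $\delta_*\le C\ell$, and we now choose $C_1$ large. In both cases, $|\widetilde x_k|\le\chi\gamma_1^k$ for $\phi$ near one. Thus $(y,x)\mapsto(\widetilde y,\widetilde x)$ maps $\mathcal S$ into itself.

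This map is continuous. Indeed, \eqref{burk}, \eqref{resid} and Lemma~\ref{lem:qml} show that $e_t^i$ is continuous in $L^2$ as a function of $c$. So each $T_k$ is continuous, and $T^{(2)}$ is continuous in $\ell^1$ by dominated convergence.

The Schauder--Tychonoff theorem gives a fixed point. There, \eqref{T} reads $\Gamma_k=0$ for every $k\ge1$. We have $c\ne0$ by \eqref{near}, because $\psi_\phi(1)\to1-2/\kappa$. Since $\eta$ can be taken arbitrarily small, \eqref{near} and $\delta\le C\sqrt\ell$ give the stated bounds, after enlarging $K$. \qed

\subsection{The remaining proofs}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Part (a) follows from Lemma~\ref{lem:qml} and the uniform ergodic theorem, since $\sup_\Theta z_t^2/g_t(\theta)\le Cz_t^2$.

In part (b), $e_t=\xi_t\sqrt{h_t/g_t}$, and $h_t/g_t$ depends only on the moduli of the innovations. Symmetry makes $\rho_{(1,1)}$, $\rho_{(1,2)}$ and $\rho_{(2,1)}$ vanish. Since $c$ decays geometrically and $h_t/g_t\le K$, the variable $\Delta\sqrt{h_t/g_t}$ decays geometrically in every finite $L^x$ norm. Also $\xi_t^j\xi_{t-k}^l\in L^r$ for $k\ge1$ and $j,l\le2$, by independence. Hence $\sum_{t\ge0}\|\Delta Y_t\|_2<\infty$ for each of the processes $Y_t=e_t^j$ and $Y_t=e_t^je_{t-k}^l$.

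This condition implies the joint central limit theorem for their sample means \citep[Theorem~3]{Wu}. The sample variances converge by the ergodic theorem, so $\sqrt n\widehat R$ has a centered normal limit. Such a law gives positive probability to every neighbourhood of zero. The rejection probability therefore stays away from one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg} in case 2]
We show that $\det(I+N)$ is real analytic in $\alpha\in J$. As in the work of \citet{Peres} on Lyapunov exponents, we let the parameter act on the probability law and keep the recursion fixed. The variables $X_t=\alpha\xi_t^2$ have density
\[
p_\alpha(x)=(2\pi\alpha x)^{-1/2}e^{-x/(2\alpha)},\qquad x>0,
\]
and $h_{t+1}=\omega+(X_t+\beta)h_t$ and $u_t=X_t/\alpha-1$.

Let $M=vN$. Define $M^{[n]}$ by the expectation in \eqref{N}, with the recursion started at $h_{-n}=a_0$, keeping only the entries with $j,k\le n/2$. We measure matrices by the sum of the moduli of their entries. By \eqref{couple} and Lemma~\ref{lem:lin},
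\[
\|M^{[n+1]}-M^{[n]}\|\le C\gamma_2^n
\]
for some $\gamma_2<1$, locally uniformly for real $\alpha\in J$, and $M^{[n]}\to M$.

The entries of $M^{[n]}$ are built from integrals in $n$ variables, with integrands bounded by $C^n\prod_t(1+X_t)^2$. They extend holomorphically to a fixed complex disc around any point of $J$, and $\|M^{[n]}\|\le C^n$ there. Apply the two-constants theorem on the upper and lower half-discs to the subharmonic function $\log\|M^{[n+1]}-M^{[n]}\|$. The harmonic measure of the diameter tends to one at the center. Hence the differences decay geometrically on a smaller complex disc.

Thus $M$ is analytic in trace norm. The same argument applies to $v$, which is positive. So $\det(I+N)$ is real analytic on $J$. As $\alpha\to0$, $h_t$ tends to a constant, and every entry of $N$ tends to zero. The bound of Lemma~\ref{lem:lin} is uniform for small $\alpha$, so $\det(I+N)\to1$. The determinant is not identically zero, and its zeros cannot accumulate in $J$.
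\end{proof}

% Typographical correction, Section 4.1: $(1-\sqr{}A)^2$ should read $(1-\sqrt A)^2$.

\end{document}
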